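Claude

*Autonomous unpublished manuscript*

UDC 519.3

MATHEMATICS

# ON THE INTERIOR POINTS FROM WHICH THE SUPPORTING HYPERPLANE METHOD CONVERGES

**Abstract.** We study the method of Kaplan and Veinott, with cuts given by gradients of active constraints, on convex problems with more than one solution. For one fixed problem in $R^5$, with constraints of degree at most three and a box as initial polyhedron, it is undecidable whether the iterates converge from a given rational interior point, however ties are broken. With lexicographic tie-breaking, the probability of convergence from a uniformly random interior point is not a computable number. In dimension $2d+3$ the iterates can be made to follow, with vanishing errors, any $C^2$ map of a $d$-dimensional ball into itself. For concave polynomial constraints, a nearest-point rule for ties always gives termination or convergence.

Let the linear function $f(x)=(c,x)$ be maximized over a convex body
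$$X=\{x\in R^n:\ g_i(x)\ge 0,\ i=1,\dots,m\},$$
where the $g_i$ are continuously differentiable but need not be concave. The method of Kaplan $^{(1)}$, also proposed by Veinott $^{(2)}$, starts from an interior point $x^*$ and a bounded polyhedron $\Omega_0\supset X$. Step $k$ finds a maximizer $y^k$ of $f$ on $\Omega_k$ and stops if $y^k\in X$. Otherwise it finds the boundary point $x^k$ of $X$ on the segment $[x^*,y^k]$, and obtains $\Omega_{k+1}$ by adding a cut that supports $X$ at $x^k$.

We shall use Theorem 2 of $^{(1)}$: *if the process is infinite, all limit points of $\{y^k\}$ are solutions.* Thus the sequence converges when the solution is unique. We ask from which interior points it converges in the remaining case, and whether admitting non-concave $g_i$ affects the answer.

We adopt two conventions.

1) A *run* is any realization of the process in which the cut is $(\nabla g_i(x^k),x-x^k)\ge0$ for some constraint active at $x^k$, as suggested in $^{(1)}$. This constraint and the maximizer $y^k$ may be chosen arbitrarily. The gradients are required to be nonzero, which holds automatically in our examples.

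2) An infinite run *converges* if the sequence of points $y^k$ converges.

All our examples have the following form. Let $S\subset R^{n-2}$ be a convex body defined by finitely many nonzero concave polynomials, and let $Q\supset S$ be a cube with rational vertices. Take finitely many $C^1$ functions $\psi_\alpha$ that are concave on $S$. Put $\psi=\min_\alpha\psi_\alpha$, and call $\psi_\alpha$ *lowest* at $v$ if $\psi_\alpha(v)=\psi(v)$.

We assume that every affine function tangent to some $\psi_\alpha$ at a point of $S$ takes values in $[1,2]$ on $Q$. Any family can be so *normalized* by passing to $3/2+\gamma\psi_\alpha$ with one small rational $\gamma>0$. This changes neither which functions are lowest nor the directions of their gradients. Set
$$\begin{gathered}X=\{(v,u,t):\ v\in S,\ u\ge0,\ t\ge-1,\ -t\psi_\alpha(v)-u^2\ge0\ \text{for all }\alpha\},\\ f=t-u,\qquad \Omega_0=Q\times[0,2]\times[-1,1].\end{gathered}\tag{1}$$
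The functions $u^2/\psi_\alpha(v)$ are convex, so $X$ is a convex body. The solution set is $S\times\{0\}\times\{0\}$. For an interior point $x^*=(v^*,a,-b)$ put
$$\beta=b-a^2/\psi(v^*)>0,\qquad \kappa=a/\beta .$$

The constraints involving the $\psi_\alpha$, and the steps that use them, will be called *principal*. Let $k_0<k_1<\cdots$ be the principal steps, and write
$$x^{k_j}=(v_j,u_j,t_j)=y^{k_j}+\lambda_j(x^*-y^{k_j}),\qquad \tau_j=f(y^{k_j}).$$
Let $\ell_j$ be the affine function tangent at $v_j$ to the $\psi_\alpha$ used at step $k_j$. Denote by $v(y)$ the $v$-component of $y$.

**Lemma 1.** *Every run for problem (1) has infinitely many principal steps, and the function used at step $k_j$ is lowest at $v_j$. The $\tau_j$ are nonincreasing, and*
$$\lambda_j\le\tau_j/\beta,\qquad \tau_{j+1}\le2\kappa^2\tau_j^2,\qquad \tau_j=O(q^{2^j})\ \text{ for some } q\in(0,1).$$
*Whenever $4\kappa^2\tau_j\le1$, and so for all large $j$,*
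$$\ell_j(v(y^k))\ge\max_S\ell_j\quad(k_j<k\le k_{j+1}),\qquad \ell_j(v_{j+1})\ge\max_S\ell_j-\lambda_{j+1}.\tag{2}$$

*Proof.* The inequalities $u\ge0$ and $t\ge-1$ hold at $y^k$ and are strict at $x^*$, so they are strict at $x^k$. A constraint of $S$ gives a cut in $v$ alone, valid on $S$.

At a principal step $u_j>0$, and hence $t_j<0$. Since all the principal constraints hold at $x^{k_j}$, the function used is lowest at $v_j$. Put $r_j=u_j/\psi(v_j)>0$. Then $t_j=-r_j^2\psi(v_j)$, and the cut, divided by $\psi(v_j)$, reads
$$r_j^2\ell_j(v)-2r_ju-t\ge0.\tag{3}$$
Consequently $y^k=(v,0,F_k(v))$, where $v$ maximizes
$$F_k(v)=\min\bigl(\{1\}\cup\{r_j^2\ell_j(v):k_j<k\}\bigr)$$
over a polyhedron lying between $S$ and $Q$. Since $F_k>0$ on $Q$, the run is infinite. The values $f(y^k)$ are nonincreasing and tend to zero, so there are infinitely many principal steps.

The left side of (3) vanishes at $x^{k_j}$ and is at least $-\tau_j$ at $y^{k_j}$. At $x^*$ it is at least $b-a^2/\ell_j(v^*)\ge\beta$. Therefore $\lambda_j\beta\le\tau_j$. It follows that
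$$r_j\le u_j=\lambda_ja\le\kappa\tau_j,\qquad \tau_{j+1}\le2r_j^2\le2\kappa^2\tau_j^2 .$$
Together with $\tau_j\to0$, this gives the stated rate.

If $4\kappa^2\tau_j\le1$, then on $Q$
$$r_j^2\ell_j\le2\kappa^2\tau_j^2\le\tau_j/2 .$$
Also $\tau_j\le1$, and $\tau_j/2\le r_i^2\le r_i^2\ell_i$ for $i<j$. Thus $F_k=r_j^2\ell_j$ on $Q$ for $k_j<k\le k_{j+1}$, which proves the first part of (2). The second follows because $\ell_j$ varies by at most 1 on $Q$. ∎

The points $v_j$ therefore obey, with vanishing errors, a simple law: linearize a lowest function and pass to a maximizer of the linearization on $S$. The interior point can prescribe where this motion starts.

**Lemma 2.** *For $e\in S$ and $0<\eta\le1$ the set*
$$U(e,\eta)=\{(v^*,a,-b):\ v^*\in\operatorname{int}S,\ |v^*-e|<b<\eta,\ 0<a<b^2/4\}$$
*is a nonempty open subset of $X$. In every run from a point of this set, $4\kappa^2\tau_j\le1$ for all $j\ge0$, and*
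$$|v_0-e|\le(1+\operatorname{diam}Q)\,\eta,\qquad \lambda_j\le\tau_j/\beta\le\eta^j\quad(j\ge1).$$

*Proof.* The set is open and nonempty because $S$ is a convex body. On it $\beta\ge b-a^2\ge b/2$, so it lies in $X$ and $\kappa\le b/2$. As $\tau_0=1$, we get $4\kappa^2\tau_j\le1$ and $\tau_j\le(b^2/2)^j$. Hence $\tau_j/\beta\le b^{2j-1}\le\eta^j$ for $j\ge1$. Finally, $t_0=(1-\lambda_0)-\lambda_0b\le0$ gives $1-\lambda_0\le b$, so $|v_0-v^*|\le b\operatorname{diam}Q$. ∎

We also need a two-counter machine. It has finitely many states and two nonnegative integer counters. At each step, according to its state and to which counters are zero, it selects a new state and changes each counter by at most 1. By Minsky's theorem $^{(3)}$, there is such a machine for which no algorithm decides, given $N$, whether it halts when started with counters $(N,0)$.

Fix this machine. Number its states $1,\dots,i_*$, where $1$ is initial and $i_*$ is halting, and let it remain unchanged after halting. Write $\sigma(z)$ for the sum of the coordinates of $z\in R^2$.

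**Lemma 3.** *There are finitely many closed rectangles $P_0,P_1,\ldots\subset R^2$, affine maps $T_\alpha$ with positive diagonal linear parts, and points $\zeta_N\notin P_0$ computable from $N$, all with rational data, having the following properties.*

*a) The intervals $I_\alpha=\sigma(P_\alpha)$ are pairwise disjoint and lie in $(0,\infty)$, and $I_0$ is the rightmost.*

*b) Put $\delta_j=10^{-N-2j-2}$. Suppose that $|z_0-\zeta_N|\le\delta_0$, and that $z_j\in P_{\alpha_j}$ and $|z_{j+1}-T_{\alpha_j}z_j|\le\delta_{j+1}$ for $j<J$. Then $z_J$ lies in one of the rectangles. This rectangle is $P_0$ exactly when the machine started from $(N,0)$ has halted by step $J$.*

*Proof.* Represent state $i$ with counters $(n_1,n_2)$ by the point $(5i+2\xi_1,\ \xi_2)$, where $\xi_\nu=10^{-n_\nu}$. Let $\zeta_N$ represent the initial configuration.

For each $i<i_*$ take the four rectangles in which each $\xi_\nu$ ranges over $[0,0.11]$ or over $[0.9,1.1]$. Their images under $\sigma$ are the translates by $5i$ of
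$$[0,0.33],\quad[0.9,1.32],\quad[1.8,2.31],\quad[2.7,3.3].$$
On each rectangle the corresponding instruction replaces $i$ and multiplies each $\xi_\nu$ by $10$, $1$ or $1/10$. This defines $T_\alpha$. For $i=i_*$ take the single rectangle $P_0$ given by $0\le\xi_\nu\le1.1$, with $T_0$ the identity. This proves a).

For b), we show by induction that $z_j$ has the above form with $\xi_\nu=10^{-n_\nu}(1+\epsilon_\nu)$, where $(i,n_1,n_2)$ is the true configuration at time $j$ and
$$|\epsilon_\nu|\le\sum_{l=0}^{j}10^{-l-2}<0.1 .$$
Such a point lies in the correct rectangle, whose map preserves $\epsilon_\nu$. Since $n_\nu\le N+j$, the perturbation at time $j$ changes $\epsilon_\nu$ by at most $10^{N+j}\delta_j=10^{-j-2}$. ∎

Below, $C$ denotes various constants that depend only on the problem.

**Theorem 1.** *Let $B$ be the closed unit ball of $R^d$, and let $T:R^d\to R^d$ be a $C^2$ map with $T(B)\subset B$. There is a problem (1) in $R^{2d+3}$ with two principal constraints, polynomial if $T$ is, and a linear map $\pi$ with $\pi(X)=B$, having the following properties.*

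*a) In every run from every interior point, the points $z_j=\pi(x^{k_j})$ satisfy, with some $q\in(0,1)$,*
$$|z_{j+1}-T(z_j)|=O(q^{2^j}),\qquad \max_{k_{j-1}<k\le k_j}|\pi(y^k)-z_j|\to0 .$$

*b) For any $z\in B$ and $\delta>0$ there is a nonempty open set of interior points from which every run satisfies $|z_0-z|\le\delta$ and $|z_{j+1}-T(z_j)|\le\delta^{j+1}$ for all $j$.*

*Proof.* Let $v=(p,p',h)\in R^d\times R^d\times R$ and $\pi=p+p'$. Before normalization, the two functions are
$$\psi_+(p,p',h)=h+(T(p),p')-M(|p|^2+|p'|^2),\qquad \psi_-(p,p',h)=\psi_+(p',p,-h).$$
Here $M$ is so large that they are concave for $p,p'\in B$. On that set $|\psi_+-\psi_--2h|\le2$, so only $\psi_+$ is lowest when $h<-1$.

Choose $L$ with $\|\nabla_p\psi_+\|_1\le L-1$ for $p,p'\in B$, and put $H=L+2$. Define $S$ by $p,\ p',\ p+p'\in B$ and
$$h\le H-\tfrac12|p'|^2-L\|p\|_\infty,\qquad -h\le H-\tfrac12|p|^2-L\|p'\|_\infty .$$
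These conditions amount to finitely many concave quadratic constraints. For $z\in B$ the set $S$ contains the points
$$e_+(z)=(0,\,z,\,H-\tfrac12|z|^2),\qquad e_-(z)=(z,\,0,\,-H+\tfrac12|z|^2).$$
The construction is symmetric under $(p,p',h)\mapsto(p',p,-h)$.

Up to an additive constant, a tangent to $\psi_+$ at a point of $S$ is $\Lambda=h+(A,p)+(A',p')$, where $\|A\|_1\le L-1$. Let $\bar A$ be the projection of $A'$ onto $B$, and let $\omega\ge0$ be the slack in the upper bound on $h$. Completing the square and using $|p'-A'|^2\ge|p'-\bar A|^2+|\bar A-A'|^2$, we obtain
$$\Lambda(e_+(\bar A))-\Lambda(v)\ge\omega+\|p\|_\infty+\tfrac12|p'-\bar A|^2\qquad(v\in S).\tag{4}$$
Thus a point of $S$ that maximizes $\Lambda$ to within $\varepsilon$ lies within $C\sqrt\varepsilon$ of $e_+(\bar A)$. The symmetric statement holds for $\psi_-$.

Let $\theta_j$ be the distance from $v_j$ to $e_+(B)\cup e_-(B)$, and suppose that (2) holds for $j$. By (4),
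$$\theta_{j+1}\le C\sqrt{\lambda_{j+1}}.\tag{5}$$
Suppose also that $\theta_j\le1$. By symmetry we may assume that $|v_j-e_-(z)|=\theta_j$ for some $z\in B$. The $h$-coordinate of $v_j$ is then below $-1$, so $\psi_+$ is used. Its coefficient $A'=T(p)-2Mp'$, evaluated at $v_j$, is within $C\theta_j$ of $T(z)\in B$, and hence so is $\bar A$. Since $|z_j-z|\le2\theta_j$, we get
$$|z_{j+1}-T(z_j)|\le C\bigl(\theta_j+\sqrt{\lambda_{j+1}}\bigr).\tag{6}$$

Lemma 1, (5) and (6) give the first assertion of a). For the second, recall that the distance from $v(y^k)$ to $S$ tends to zero. By (2), for $k_j<k\le k_{j+1}$ both $v_{j+1}$ and the projection of $v(y^k)$ onto $S$ maximize $\ell_j$ to within $o(1)$. By (4), their distance is $o(1)$.

For b), take $U(e_-(z),\eta)$ with small $\eta$. Lemma 2 gives $\theta_0\le C\eta$ and $|z_0-z|\le C\eta$. By (5), the right side of (6) is at most $C\eta^{(j+1)/4}$ for all $j\ge0$. This proves b) once $\eta$ is small enough. ∎

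**Theorem 2.** *There is a problem (1) in $R^5$, whose constraints are rational polynomials of degree at most three, with the following property. From $N$ one can compute rational polynomial inequalities defining a nonempty open set $U_N\subset X$. If the machine halts from $(N,0)$, every run from every point of $U_N$ converges. Otherwise no such run converges.*

*Hence, whatever rule is used for ties, no algorithm decides whether the run from a given rational interior point of this body converges.*

*Proof.* 1) *The set $S$.* Let $v=(w,h)\in R^2\times R$ and $D=(\Delta,\Delta)$. The large integers $\Delta$ and $H$ will be chosen below. For $s=\pm1$ put
$$S=\{|h|\le H-\tfrac12|w|^2\},\qquad e_s(z)=\bigl(D+sz,\ s(H-\tfrac12|D+sz|^2)\bigr),$$
$$\Lambda_{s,\zeta}(v)=sh+(D+s\zeta,\,w).$$
We require $H$ to be so large that $e_{\pm}(z)\in S$ for $z$ in all the sets $P_\alpha$ and $T_\alpha P_\alpha$. For $v\in S$ and $z=s(w-D)$, completing the square gives
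$$\Lambda_{s,\zeta}(e_s(\zeta))-\Lambda_{s,\zeta}(v)=|v-e_s(z)|+\tfrac12|z-\zeta|^2.\tag{7}$$

2) *The functions.* Each $T_\alpha$ is the gradient of a rational convex quadratic $\Theta_\alpha$. Define the concave quadratics
$$\chi_{\alpha,s}(v)=\frac1{2\Delta}\Bigl[H-sh+(D,w)-\tfrac32|D|^2-\Theta_\alpha\bigl(s(w-D)\bigr)\Bigr].$$
With $z=s(w-D)$, direct computation gives
$$\nabla\chi_{\alpha,s}(v)=\frac{\nabla\Lambda_{-s,\,T_\alpha z}}{2\Delta},\qquad \chi_{\alpha,s}(e_s(z))=s\sigma(z)+\frac{\frac12|z|^2-\Theta_\alpha(z)}{2\Delta}.\tag{8}$$
Moreover, $\chi_{\alpha,s}(e_{-s}(z))$ equals $H/\Delta$ plus a term independent of $H$.

Choose an integer $K$ such that $\Gamma(\xi)=K\xi-\xi^2$ increases on an interval containing all the $\pm I_\alpha$. For $(\alpha,s)\ne(0,+)$ let $\Gamma_{\alpha,s}$ be the affine function that agrees with $\Gamma$ at the endpoints of $sI_\alpha$. It has positive slope, is at most $\Gamma$ on $sI_\alpha$, and exceeds $\Gamma$ elsewhere. Let $\Gamma_{0,+}$ be the constant $\Gamma(\rho)$, where the rational number $\rho$ strictly separates $I_0$ from the other $I_\alpha$. Then each $\Gamma_{\alpha,s}$ is strictly smaller than all the others on its own interval $sI_\alpha$.

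Fix a rational point $\bar\zeta\in P_0$ and put
$$\psi_{\alpha,s}=\Gamma_{\alpha,s}\circ\chi_{\alpha,s}\quad\text{for }(\alpha,s)\ne(0,+),\qquad \psi_{0,+}=\Gamma(\rho)+\mu\Lambda_{+,\bar\zeta}.$$
We choose the parameters so that, for every pair $(\alpha,s)$, only $\psi_{\alpha,s}$ is lowest on $e_s(P_\alpha)$. Begin with $\mu=0$. By (8), a large $\Delta$, independent of $H$, gives the required strict inequalities against the other functions with the same $s$ and against the constant. A large $H$ then gives them against the nonconstant functions with the opposite $s$. Finally, they persist for a small rational $\mu>0$.

By compactness there is $\eta_0>0$ such that only $\psi_{\alpha,s}$ is lowest within distance $\eta_0$ of $e_s(P_\alpha)$. Normalize the family and form problem (1).

3) *A criterion for convergence.* By (7), the affine function $\psi_{0,+}$ has the unique maximizer $\bar e=e_+(\bar\zeta)$ on $S$. Choose a rational $\eta_1>0$ such that all points of $S$ that maximize it to within $\eta_1$ lie within $\eta_0$ of $\bar e$. Call a principal step $k_j$ *absorbing* if it uses $\psi_{0,+}$ and
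$$4\kappa^2\tau_j\le1,\qquad \tau_j/\beta\le\eta_1 .$$
We claim that *a run from any interior point converges if and only if it has an absorbing step.*

If step $k_j$ is absorbing, then Lemma 1 puts $v_{j+1}$ within $\eta_0$ of $\bar e$, and step $k_{j+1}$ is absorbing too. All later principal steps therefore use $\psi_{0,+}$. Every limit point of the run is $(v,0,0)$ with $v\in S$, and the first part of (2) forces $v=\bar e$.

Conversely, suppose that the run converges. Since $\lambda_j\to0$, the $v_j$ tend to some $\bar v\in S$. Some function of the family is used infinitely often. It is lowest at $\bar v$, and by (2) its tangent $\bar\ell$ at $\bar v$ attains its maximum over $S$ at $\bar v$. Hence
$$\psi_{0,+}(\bar e)=\psi(\bar e)\le\bar\ell(\bar e)\le\bar\ell(\bar v)=\psi(\bar v)\le\psi_{0,+}(\bar v).$$
Thus $\bar v=\bar e$, and all sufficiently late principal steps are absorbing.

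4) *The simulation.* Let $U_N=U(e_+(\zeta_N),\eta)$ with $\eta=\eta_2\,10^{-2N}$, where $\eta_2>0$ is a small rational number independent of $N$. For a run from $U_N$ write
$$v_j=(w_j,h_j),\qquad s_j=(-1)^j,\qquad z_j=s_j(w_j-D).$$
We show by induction that, up to and including the first use of $\psi_{0,+}$, the $z_j$ satisfy the hypotheses of Lemma 3b) and $|v_j-e_{s_j}(z_j)|\le\eta_0$.

For $j=0$, Lemma 2 bounds both $|z_0-\zeta_N|$ and $|v_0-e_+(z_0)|$ by $C\eta$. If the assertion holds up to $j$, then $z_j$ lies in some $P_\alpha$, and step $k_j$ uses $\psi_{\alpha,s_j}$. Suppose that this function is not $\psi_{0,+}$. By (8), $\ell_j$ is a constant plus a positive multiple of $\Lambda_{s_{j+1},T_\alpha z_j}$, with the multiplier taken from a fixed finite list. Then (2), (7) and Lemma 2 give
$$|v_{j+1}-e_{s_{j+1}}(z_{j+1})|+\tfrac12|z_{j+1}-T_\alpha z_j|^2\le C\eta^{j+1}.$$
Here and in the case $j=0$ we may use one constant $C\ge1$, independent of $N$ and $j$. Take
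$$\eta_2\le\min\{\eta_1,\ \eta_0/C,\ 10^{-8}/(2C)\}.$$
Then $C\eta\le\min(\eta_0,\delta_0)$ and $2C\eta^{j}\le\delta_j^2$ for $j\ge1$. This completes the induction.

If the machine does not halt, no $z_j$ lies in $P_0$. Then $\psi_{0,+}$ is never used, and the run does not converge. If it halts, there is a first even $j$ with $z_j\in P_0$, and $j\ge2$. Step $k_j$ uses $\psi_{0,+}$ and is absorbing by Lemma 2. The last assertion of the theorem follows because a rational point of $U_N$ can be found by enumeration. ∎

A real number is *computable* if some algorithm approximates it to any prescribed accuracy.

**Theorem 3.** *In the problem of Theorem 2, always choose the lexicographically least maximizer $y^k$ and the first active constraint. If $x^*$ is uniformly distributed in $X$, the probability that the run converges is not a computable number.*

*Proof.* Let $G_k$ be the set of interior points whose run has an absorbing step among steps $0,\dots,k$. From $k$ one can write a first-order formula over the reals, with rational coefficients, that defines $G_k$. By the criterion above, the set of points that give convergence is the increasing union $G=\bigcup_kG_k$.

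By Tarski's theorem $^{(4)}$, sets defined by such formulas are semialgebraic, and sentences of this kind are decidable. A bounded semialgebraic set is Jordan measurable. Its volume can therefore be approximated from both sides by deciding which cubes of a grid it contains and which it meets. Thus the volumes of $X$, $U_N$ and $G_k$ are computable, uniformly in $N$ and $k$.

Suppose that the probability, and hence $\operatorname{vol}G$, were computable. Given $N$, we could then find $k$ with
$$\operatorname{vol}G-\operatorname{vol}G_k<\operatorname{vol}U_N .$$
If the machine halts, then $U_N\subset G$, so $U_N$ meets $G_k$. Otherwise $U_N$ is disjoint from $G$. Deciding whether $U_N\cap G_k$ is empty would therefore decide halting, which is impossible. ∎

Problems with concave polynomial constraints behave differently.

**Theorem 4.** *Let all the $g_i$ be concave and real-analytic on $R^n$, for example concave polynomials. Choose $y^k$ to be the maximizer of $f$ on $\Omega_k$ nearest to $x^*$. Then, for every $x^*$ and $\Omega_0$, the run either stops or converges to the solution nearest to $x^*$.*

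*Proof.* Assume that the run is infinite. Let $Z$ be the solution set, $V$ the subspace parallel to its affine hull, and $z$ a point of its relative interior. Let $g$ be one of the $g_i$ or one of the affine constraints of $\Omega_0$.

Suppose that $g(z)=0$. Being concave and nonnegative on $Z$, the function $g$ vanishes on $Z$, and by analyticity on $z+V$. A finite concave function on $R^n$ that is constant on a line is constant on each parallel line. Hence $g$ and all cuts derived from it are invariant under translation by $V$. So is $f$.

Let $z^k\in Z$ be nearest to $y^k$, and put $\tilde y^k=y^k+z-z^k$. Then $\tilde y^k\to z$ and $f(\tilde y^k)=f(y^k)$. The point $\tilde y^k$ satisfies all the inequalities of $\Omega_k$ that come from functions with $g(z)=0$. For each of the finitely many other functions, $g(\tilde y^k)>0$ when $k$ is large. By concavity, all their cuts then hold at $\tilde y^k$ as well.

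Thus $\tilde y^k$ maximizes $f$ on $\Omega_k$ for large $k$, and
$$\limsup_k|y^k-x^*|\le|z-x^*| .$$
Such points $z$ are dense in $Z$, and all limit points of the run lie in $Z$. The only possible limit point is therefore the projection of $x^*$ onto $Z$. ∎

Let us compare the method with Kelley's $^{(5)}$, which linearizes a concave constraint at $y^k$ itself. Take problem (1) in $R^3$ with $S=Q=[-1,1]$ and $\psi_\pm=(3\pm v)/2$. Each of these functions is maximized at the endpoint where the other is lowest. By Lemma 1, every run from every interior point eventually alternates between $v=1$ and $v=-1$. Kelley's method, applied to $-t-u^2/\psi_\pm(v)\ge0$, produces the cut $t\le0$ at once and stops at the next step. The motion studied here thus comes from the displacement $u_j=\lambda_ja$ towards the interior point. The two methods do coincide when $X$ is described by its Minkowski functional, as Serrano, Schwarz and Gleixner $^{(6)}$ showed.

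Turning to other methods, the closest result known to me is that of Bolte, Combettes and Pauwels $^{(7)}$. They showed that Frank–Wolfe iterates need not converge, using objectives interpolated from infinite sequences of polygons. The examples of Theorems 2 and 3 are given by finitely many rational polynomials, and Theorem 1 prescribes the dynamics themselves. Predicting the trajectory is known to be PSPACE-hard, in variable dimension, for the simplex method $^{(8)}$ and for online gradient descent $^{(9)}$. Replicator dynamics in matrix games can simulate Turing machines $^{(10)}$. I know of no earlier undecidability result for the convergence of the methods of Kelley, Veinott or Kaplan.

Three devices in the proofs are borrowed. Coding machines by piecewise affine maps of the plane is standard $^{(11,12)}$. Making $(T(p),p')$ concave by subtracting a quadratic is how Boldrin and Montrucchio $^{(13)}$ realized arbitrary $C^2$ maps as optimal growth policies. The last step of Theorem 3 is Chaitin's argument for the halting probability $^{(14)}$.

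Theorems 1–3 assume exact arithmetic, the initial box in (1), and cuts taken from single constraints. Other supporting functionals at corners of $X$ are not covered. The sets $U_N$ approach the solution set as $N$ grows. The results concern the points $y^k$, and Kaplan's two-sided estimates of the optimal value remain valid throughout. I do not know whether dimension five in Theorem 2 can be lowered.
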